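# The Price of Latent Objectives: A Heterogeneity Threshold for Stationarity in Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Latent Objective Discovery (LOD), each of $N$ agents maximizes a convex combination of $K$ shared objectives, and the existing analysis of the actors is asymptotic. We study what a finite-sample guarantee can achieve for each weight matrix $\Gamma$. Consider single-state games with $m$ actions per agent and objectives in $[0,1]$, and let $\Delta$ be the largest total variation distance between two rows of $\Gamma$. The goal is an $\varepsilon$-stationary point of the projected policy-gradient dynamics in the direct parameterization, that is, an $\varepsilon$-well-supported Nash equilibrium. If $\varepsilon\ge4\Delta$, local search finds one with $O(Nm/\varepsilon)$ queries. We prove that if $\Delta>0$ and $\varepsilon\le c\Delta$, for an absolute constant $c>0$, every randomized algorithm needs $m^N/(Nm)^{O(1)}$ queries in the worst case. This matches exhaustive search up to a polynomial factor. It holds for every such $\Gamma$, even when $\Gamma$ is known and the objectives are observed without noise. In particular, with binary actions and constant accuracy, $2^N/N^{O(1)}$ queries are needed when all agents but one share the same reward.

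## 1 Introduction

Agents in multi-agent reinforcement learning (MARL) often have rewards that are related but not identical. Sun and Shi (2025) model this by writing the reward vector as $\Gamma F$ plus noise, where $F$ collects $K$ latent objectives and $\Gamma$ is row-stochastic. Their LOD algorithm trains $K$ critics, which each actor mixes with its own weights. Their Theorem 3.2 asserts that the actors converge to equilibria of a projected policy-gradient ODE, without giving a rate. For $K=1$ the game is cooperative and approximate equilibria are easy to find. One might therefore expect a good rate when $K$ is small, or when almost all agents have the same weights.

**Limitations of Existing Lower Bounds for Objective Heterogeneity.** General binary-action games require $2^{\Omega(N)}$ queries at constant accuracy (Babichenko, 2016; Rubinstein, 2016), but the hard games use a growing number of utility functions. Merging these into two bounded objectives by averaging divides the accuracy by order $N$. Recent hardness results for two opposed objectives also require inverse-polynomial accuracy (Bernasconi et al., 2026; Anagnostides et al., 2026). Appendix A discusses this work further. It leaves the following question open:

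<p align="center"><i>For which weight matrices can the actors reach an approximately stationary policy efficiently?</i></p>

**Our Contribution: A Threshold for Every Weight Matrix.** In single-state games, the answer is governed by the diameter $\Delta$ of the rows of $\Gamma$. The number of objectives and the number of agents who disagree play no further role. Our results are as follows:

- For every $\Gamma$ with $\Delta>0$, finding a $c\Delta$-well-supported equilibrium takes $m^N/(Nm)^{O(1)}$ queries. At accuracy $\varepsilon\ge4\Delta$, ignoring the heterogeneity takes $O(Nm/\varepsilon)$.
- One agent with a different reward raises the cost in a binary-action team from $O(N)$ to $2^N/N^{O(1)}$ at constant accuracy. To our knowledge, the best published bound was $2^{\Omega(N)}$, even for unrestricted utilities.
- The lower bound extends to ordinary, regret-based approximate Nash equilibria at accuracy of order $\Delta/N$.

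The lower-bound proof is self-contained.

## 2 Our Construction: Hiding a Long Path in Two Objectives

**Preliminaries.** We study Markov games with one state, $N\ge2$ agents and action set $\Sigma=\{0,\dots,m-1\}$, where $m\ge2$. The latent objectives are $F^1,\dots,F^K:\Sigma^N\to[0,1]$. Agent $i$ has reward $R^i=\sum_k\gamma_i(k)F^k$, where the probability vector $\gamma_i$ is row $i$ of $\Gamma$. The *heterogeneity* of $\Gamma$ is
$$\Delta=\max_{i,i'}\tfrac12\|\gamma_i-\gamma_{i'}\|_1 .$$

For a product policy $\pi$, let $Q_i(b)=\mathbb E_\pi R^i(b,a^{-i})$. Take exact critics, parameterize $\pi^i$ by its action probabilities, and extend the gradient continuously to the boundary. The actor ODE is then $\dot\pi^i=\mathcal L^i(Q_i)$, where $\mathcal L^i$ projects onto the tangent cone of the simplex at $\pi^i$.

The entries of $\mathcal L^i(Q_i)$ are $Q_i(b)-\lambda_i$ on the support of $\pi^i$ and $(Q_i(b)-\lambda_i)_+$ off it, where $\lambda_i$ makes them sum to zero. The largest entry minus the smallest is therefore
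$$\mathrm{gap}_i(\pi)=\max_{b'\in\Sigma}Q_i(b')-\min_{b:\,\pi^i(b)>0}Q_i(b).$$
This is within a factor of two of $\|\mathcal L^i(Q_i)\|_\infty$. We call $\pi$ **$\varepsilon$-stationary** if every gap is at most $\varepsilon$. This is also the definition of an $\varepsilon$-well-supported Nash equilibrium.

A *query* names a joint action $a$ and returns $F^1(a),\dots,F^K(a)$. One step of interaction with the environment reveals no more than one query. Let $\mathrm{QC}_m(\Gamma,\varepsilon)$ be the least worst-case number of queries of a randomized algorithm that knows $\Gamma$ and, for every $F$, outputs an $\varepsilon$-stationary policy with probability at least $2/3$. Computation is free.

Throughout, we fix
$$\ell=100,\qquad r=10^4,\qquad \beta=r^{-2},\qquad\kappa=r^{-4},\qquad c=\kappa/64 .$$

### 2.1 Framework: Tracks

We make the agents follow a long path of subcubes. The first subcube fixes only a constant number of actions, so bounded rewards can draw the agents into it from anywhere.

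A *cell* is a pattern $e\in(\Sigma\cup\{*\})^n$, identified with the set of strings matching it. Coordinates marked $*$ are *free* and the others are *fixed*. Let $D_e(x)$ count the fixed coordinates of $e$ at which $x\in\Sigma^n$ disagrees with $e$. Two cells *conflict* at a coordinate if they fix it to different values.

**Definition 2.1.** A *track* is a directed graph on cells. Its components are one directed path, from $e_{\rm start}$ to $e_{\rm end}$, and any number of directed cycles longer than $r$. It satisfies four conditions.

- **(T1)** Each arc changes the value of exactly one fixed coordinate, which it is said to *flip*. It may also fix one free coordinate. Nothing else changes.
- **(T2)** Two cells at undirected graph distance $s\le\infty$ conflict in at least $\min\{s,r\}$ coordinates. In particular, the cells are disjoint.
- **(T3)** $e_{\rm start}=1^{2r}*^{\,n-2r}$. Any arc that flips one of the first $2r$ coordinates changes it from $1$ to another value.
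- **(T4)** Cells have labels $h(e)\in\mathbb Z_r$ that increase by $2$ or $3$ along each arc.

Let $V$ be the union of the cells. For $x\in e$, put $h(x)=h(e)+1$ if the arc leaving $e$ fixes a free coordinate and $x$ already has the required value there. Otherwise put $h(x)=h(e)$.

### 2.2 Rewards on a Track

A bounded reward cannot rise by a constant at every step of a long path. We therefore use two sawtooth functions that reset at different places. For a *chart* $j\in\{0,1\}$ and $x\in V$, let $S_j(x)\in\{0,\dots,r-1\}$ be the residue of $h(x)+jr/2$. Define
$$H_j(x)=\mathbf 1\{x\in V,\ r/4\le S_j(x)<3r/4\},$$
so that $H_0+H_1=\mathbf 1_V$. An agent paid $H_j$ for choosing $j$ keeps the reset far from the current position.

The remaining agents choose $x$ and a *flag* $u\in\{0,1\}$. Their main reward is
$$
\begin{aligned}
U_j(0,x)&=\mathbf 1_V(x)\,\bigl(1+\kappa S_j(x)\bigr),\\
U_j(1,x)&=\tfrac78-\beta D_{e_{\rm start}}(x)+\kappa\,\mathbf 1_V(x)\,\bigl(r-S_j(x)\bigr).
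\end{aligned}
$$
With $u=0$, the agents are drawn to the track and pushed forward. Far from the track, the flag prefers $u=1$, which sends them to $e_{\rm start}$. The last term pushes them backward, and this prevents an equilibrium where the two attractions balance.

### 2.3 Latent Objectives for a Given Weight Matrix

Let $\Delta>0$ and $N=n+3$. Choose agents $i_0,i_1$ attaining $\Delta$. Let $I=\{k:\gamma_{i_1}(k)>\gamma_{i_0}(k)\}$ and $t_i=\sum_{k\in I}\gamma_i(k)$. Then $t_{i_1}-t_{i_0}=\Delta$, and any two $t_i$ differ by at most $\Delta$. Hence $\alpha_i=(t_i-t_{i_0})/\Delta$ lies in $[0,1]$.

Agents $i_0$ and $i_1$ choose charts $j_0$ and $j_1$, and a third agent chooses the flag. For these three agents, every nonzero action means $1$. The other $n$ agents choose the coordinates of $x$. Set
$$\Phi_0=U_{j_1}(u,x)+\tfrac\kappa8H_{j_0}(x),\qquad \Phi_1=U_{j_0}(u,x)+\tfrac\kappa8H_{j_1}(x),$$
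$$\Psi(t)=\tfrac12+\tfrac14\bigl[(t-t_{i_0})\Phi_1+(t_{i_1}-t)\Phi_0\bigr].$$

Take $F^k=\Psi(1)$ for $k\in I$ and $F^k=\Psi(0)$ otherwise. We have $\Phi_0,\Phi_1\in[0,2]$. For $t\in\{0,1\}$, their coefficients lie in $[-1,1]$ and have weakly opposite signs. Thus $F^k\in[0,1]$. Since $\Psi$ is affine,
$$R^i=\Psi(t_i)=\tfrac12+\tfrac\Delta4\bigl[\alpha_i\Phi_1+(1-\alpha_i)\Phi_0\bigr].\tag{2.1}$$

**Proposition 2.1 (Stationary policies reveal the end).** *For any track, if $\pi$ is $c\Delta$-stationary in the game (2.1), then some cell $e^*$ within distance $\ell$ of $e_{\rm end}$ satisfies $\mathbb E_\pi D_{e^*}(x)<4$.*

The proof is in Appendix B.1.

## 3 Theoretical Results

**Theorem 3.1 (Below the threshold).** *There is an absolute constant $C$ with the following property. For all $N,m\ge2$, every row-stochastic $\Gamma\in\mathbb R^{N\times K}$ with $\Delta>0$, and all $0\le\varepsilon\le c\Delta$,*
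$$\left\lfloor\frac{m^N}{(Nm)^C}\right\rfloor\le \mathrm{QC}_m(\Gamma,\varepsilon)\le m^N .$$

The proof combines Proposition 2.1 with a random track whose end is hard to find. It is given in Appendices B.2 and B.3. The other side of the threshold follows from the standard local-search argument for near-potential games.

**Proposition 3.1 (Above the threshold).** *If $0<\varepsilon\le1$ and $\varepsilon\ge4\Delta$, then $\mathrm{QC}_m(\Gamma,\varepsilon)\le3Nm/\varepsilon$.*

The algorithm behind Proposition 3.1 treats all agents as having the same reward. Improving its worst-case accuracy beyond a constant factor thus costs almost as much as exhaustive search. Better estimation of $\Gamma$ cannot help LOD here, because the lower bound already supplies $\Gamma$ and the exact latent rewards.

The simplest special case of Theorem 3.1 has $\Delta=1$.

**Corollary 3.1 (One heterogeneous agent).** *Let $m=K=2$, $\gamma_1=\dots=\gamma_{N-1}=(1,0)$ and $\gamma_N=(0,1)$. Then $\mathrm{QC}_2(\Gamma,c)\ge\lfloor2^N/(2N)^C\rfloor$.*

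The next statement does not depend on how policies are parameterized.

**Corollary 3.2 (Regret-based equilibria).** *For $\Delta>0$, the lower bound of Theorem 3.1 also holds for finding a product policy with*
$$\max_bQ_i(b)-\mathbb E_\pi R^i\le \frac{c^2\Delta}{4N}\quad\text{for all } i.$$

Proposition 3.1 and Corollary 3.2 are proved in Appendix B.4.

## 4 Conclusion and Limitations

A few latent objectives reduce the number of critics. However, for every weight matrix with two distinct rows, reaching stationarity at a small constant fraction of the heterogeneity can require nearly exhaustive search. An efficient guarantee of this kind for LOD needs assumptions on the objectives themselves.

The constants are far from optimized ($C$ is about $10^8$), so the lower bound is informative only for large $N$. The range $c\Delta<\varepsilon<4\Delta$ remains open. We make no claim about regret-based equilibria at constant accuracy, or about the norm of a softmax gradient. The lower bound applies to any class of Markov games containing the single-state games, while the upper bounds are proved for one state only.

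# Appendix

## A Related Work

**Query Complexity of Equilibria.** Babichenko (2016) proved the $2^{\Omega(N)}$ bound for well-supported equilibria, with a small constant in the exponent. Chen et al. (2017) and Rubinstein (2016) treated regret-based equilibria. Göös and Rubinstein (2018) obtained the nearly tight bound $m^{2-o(1)}$ for two players. Theorem 3.1 is nearly tight for many players, and it holds for each prescribed weight matrix.

**Teams with Shared Objectives.** Local improvement works in potential and near-potential games (Monderer and Shapley, 1996; Candogan et al., 2013). A team facing one adversary in a zero-sum game admits an efficient approximation algorithm (Anagnostides et al., 2023). At inverse-polynomial accuracy, two-team zero-sum games are PPAD-complete (Anagnostides et al., 2026), and min-max optimization in dimension $d$ needs $2^{d^{\Omega(1)}}$ queries (Bernasconi et al., 2026). Our games are general-sum, so our theorem does not imply these results.

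**Techniques.** Surrounding a forward path by a backward flow is an idea of Hirsch et al. (1989). Condition (T2) is the spread condition for circuit codes (Kautz, 1958; Klee, 1967), and Rubinstein (2016) used error-correcting codes to separate the pieces of a path. Routing a random path through a butterfly and deleting one route follows Göös and Rubinstein (2018). We finish that argument with the classical device of swapping the tails of two paths. What we add is a way to drive such a path with two bounded objectives at constant accuracy, using cells that fix coordinates one at a time, the flag and the charts.

## B Theoretical Results

### B.1 Proof of Proposition 2.1

Draw $(u,x)$ from $\pi$, and let $w=\mathbb P(x\in V)$ and $q=\mathbb P(u=1)$. Call a chart $j$ *admissible* if $\mathbb EH_j\ge\mathbb EH_{1-j}-1/2$.

Rescale the rewards (2.1) by $4/\Delta$, so that every gap is at most $\kappa/16$. Agent $i_0$ maximizes $\Phi_0$, in which its action affects only $\frac\kappa8H_{j_0}$. It therefore plays only admissible charts. The same holds for $i_1$.

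A *switch* by the flag or by a coordinate replaces an action $b$ in its support with an action $b'$. Its *gain* under $U_j$ is the expectation of $U_j$ given $b'$ minus the expectation given $b$. The agent's rescaled reward changes by a convex combination of its gains under admissible charts, up to an error of $\kappa/8$. Hence:

> $(\star)$ No switch gains more than $\kappa/4$ under every admissible chart.

We write $x[b]$ for $x$ with the coordinate under discussion set to $b$.

**Step 1: the policy is mostly on the track.** Pointwise,
$$\bigl|U_j(0,x)-U_j(1,x)-(\mathbf 1_V(x)-\tfrac78)\bigr|\le2r\beta+\kappa r<10^{-3}.$$
Applying $(\star)$ to the flag gives
$$w<0.87\ \Rightarrow\ q=1,\qquad w>0.88\ \Rightarrow\ q=0.\tag{B.1}$$
If $q=1$, each of the first $2r$ coordinates gains at least $\beta-\kappa r>\kappa/4$ by switching from any other action to $1$. Then $x\in e_{\rm start}$ surely, and $w=1$. So $w\ge0.87$ in all cases.

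**Step 2: localization.** Let $\mu_e=\mathbb ED_e(x)$. Since $D_e(x)$ is a sum of independent Bernoulli variables,
$$\mathbb P(D_e=1)\ge\mu_e\,\mathbb P(D_e=0).$$
By (T2), a string has $D_e\le1$ for at most three cells. Summing over cells gives $w\min_e\mu_e\le3$. So some cell $e^*$ has $\mu_{e^*}<4$.

Suppose, for a contradiction, that $e_{\rm end}$ is not within distance $\ell$ of $e^*$. The cells within distance $\ell$ of $e^*$ form a path $e_0\to\dots\to e_t$ with $t\le2\ell$. Let $W$ be their union.

A string in $V\setminus W$ has $D_{e^*}\ge\ell+1$. Therefore $x$, and also any $x[b]$, lies in $V\setminus W$ with probability at most
$$\mathbb P\bigl(D_{e^*}(x)\ge\ell\bigr)\le 4^\ell/\ell!=:\zeta<10^{-90}.$$
In particular, $\mathbb P(x\in W)\ge0.86$. Up to an error of $2\zeta$, the gain of a coordinate switch equals its gain under
$$\mathbf 1_W\,\omega_j+q\bigl(\tfrac78-\beta D_{e_{\rm start}}\bigr),\qquad\text{where }\ \omega_j=(1-q)(1+\kappa S_j)+q\kappa(r-S_j).\tag{B.2}$$

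Let the arc $e_{s-1}\to e_s$ flip coordinate $f_s$ from its *old* value to its *new* value. If the arc also fixes a free coordinate, call that coordinate $g_s$ and call its fixed value *new*. By (T2), $e_0$ and $e_t$ conflict in $t$ coordinates. Hence the $f_s$ are distinct and are fixed in $e_0$. The $g_s$ are distinct and are free in $e_0$.

The labels on $W$ lie in a cyclic interval of at most $6\ell+2<r/4$ residues, starting at $h(e_0)$. If $S_j$ resets inside this interval, then $H_j=0$ on $W$. In that case $\mathbb EH_j\le\zeta$ and $\mathbb EH_{1-j}\ge0.86$, so $j$ is not admissible. For every admissible $j$, we conclude:

> $(\dagger)$ Moving from $e_{s-1}$ to $e_s$ raises $S_j$ by at least $1$. So does changing $g_s$ to its new value within $e_{s-1}$.

**Step 3: the forward switch shows that $w\le0.88$.** Consider the list $g_1,f_1,\dots,g_t,f_t$, omitting any undefined $g_s$. The $\ell$ flips after $e^*$ cannot all be surely new, since $\mu_{e^*}<4$. Let $i\in\{g_s,f_s\}$ be the first coordinate in the list that is not surely new. Let $b^+$ be its new value, and let $b\ne b^+$ be in its support.

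All earlier listed coordinates are surely new. Hence, almost surely,
$$x[b]\in W\ \Longrightarrow\ x[b]\in e_{s-1}\ \Longrightarrow\ x[b^+]\in\begin{cases}e_{s-1}&\text{if } i=g_s,\\ e_s&\text{if } i=f_s.\end{cases}\tag{B.3}$$
The same holds with any other non-new action in place of $b$. So $x\in W$ implies $x[b^+]\in W$.

If $q=0$, then by (B.3) and $(\dagger)$ the switch $b\to b^+$ raises (B.2) by at least $\kappa\mathbf 1\{x[b^+]\in W\}$. Its gain is at least $0.86\kappa-2\zeta$, contradicting $(\star)$. Thus $q>0$, and (B.1) gives $w\le0.88$.

**Step 4: attraction to the track shows that $q\ge3/4$.** Suppose $q<3/4$, and put $\delta=10\beta$. A coordinate switch that raises the probability of $W$ by more than $\delta$ gains at least $\delta/4-\kappa r-\beta-2\zeta>\kappa/4$. So no such switch exists. For every coordinate $i'$ and every action $b'$ in its support, it follows that
$$\mathbb P(x\in W\mid x_{i'}=b')\ge\mathbb P(x\in W)-\delta\ge\tfrac12.\tag{B.4}$$

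Keep $i,s,b,b^+$ from Step 3, and define a product set $B=\prod_{i'}B_{i'}\subseteq W$. If $i=g_s$, let $B=e_{s-1}$. If $i=f_s$, let $B$ be $e_s$ with $f_s$ allowed to take both its old and its new value.

By (B.3), almost surely $x\in W\setminus B$ implies $x_i=b^+$ and $x[b]\notin W$. Hence
$$\mathbb P(x\in W\setminus B)\le\mathbb P(x[b^+]\in W)-\mathbb P(x[b]\in W)\le\delta .$$
A string in $W$ can violate the constraints of $B$ only at the listed coordinates, of which there are at most $4\ell$. Using (B.4),
$$\mathbb P(x\notin B)\le\sum_{i'}\mathbb P(x_{i'}\notin B_{i'})\le2\sum_{i'}\mathbb P(x\in W,\ x_{i'}\notin B_{i'})\le8\ell\delta<0.01 .$$
This contradicts $w\le0.88$. So $q\ge3/4$.

**Step 5: the backward switch.** Now $\omega_j\ge\kappa/2$, and lowering $S_j$ by one raises $\omega_j$ by $(2q-1)\kappa\ge\kappa/2$.

Suppose that some $f_s$ is not surely old, and take the last such $s$. Let $b^-$ be its old value. For every $b\ne b^-$, almost surely
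$$x[b]\in W\ \Longrightarrow\ x[b]\in e_s\ \Longrightarrow\ x[b^-]\in e_{s-1}.$$
In particular, $x\in W$ implies $x[b^-]\in W$. By (T3), switching to $b^-$ does not increase $D_{e_{\rm start}}$. By $(\dagger)$, a switch to $b^-$ from another supported action therefore gains at least $0.86\kappa/2-2\zeta$. This contradicts $(\star)$.

So every $f_s$ is surely old. Since $\mu_{e^*}<4$, fewer than four arcs of the path $e_0\to\dots\to e_t$ precede $e^*$. This forces $e_0=e_{\rm start}$.

Because $w<1$, one of the first $2r$ coordinates has an action $b\ne1$ in its support. This coordinate is not an $f_s$, as those are surely old. Thus $x[b]$ has all flips old and is not in $e_0$, so $x[b]\notin W$ almost surely. The switch $b\to1$ gains at least $q\beta-2\zeta>\kappa/4$. This contradicts $(\star)$ and completes the proof. ∎

### B.2 Auxiliary Results

Let $4\le d\le N$, $M=m^d$ and $T=100M$. The *butterfly* has vertices $(y,\lambda)$ with *data* $y\in\Sigma^d$ and *layer* $\lambda\in\{0,\dots,d-1\}$. It has an edge $(y,\lambda)\to(y',\lambda+1\bmod d)$ whenever $y$ and $y'$ agree outside coordinate $\lambda+1$. The *route* from $v$ to $v'$ is the unique $d$-step walk from $(v,0)$ to $(v',0)$.

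Let $v_0=0^d$, and let $v_1,\dots,v_T$ be independent and uniform in $\Sigma^d$. Let $\mathcal G$ be the multigraph formed by the $T$ routes from $v_{t-1}$ to $v_t$. Call $\mathcal G$ *light* if all in-degrees and out-degrees are at most $2Nm$.

A *probe* at $y$ returns the multiplicities of all edges incident to vertices whose data are within Hamming distance $1$ of $y$. We use below that a Hamming ball of radius $s$ has at most $(Nm)^s$ points.

#### B.2.1 The Endpoint Is Hidden

**Lemma B.1.** *Suppose $Nm\ge600$ and $M\ge100(Nm)^r$. Then $\mathcal G$ is light with probability at least $0.99$. A deterministic algorithm making at most $M/(Nm)^3$ probes outputs a point within distance $r/2$ of $v_T$ with probability less than $0.55$.*

*Proof.* For $t\ge2$, route $t$ leaves a given vertex with probability $1/M$. These events are independent among indices $t$ of the same parity. In one parity class, at least $Nm$ of them occur with probability at most $50^{Nm}/(Nm)!\le4^{-Nm}$. A union bound over vertices and parities gives failure probability at most $2dM4^{-Nm}<0.01$. Outside this event, out-degrees are at most $2Nm-1$, and each in-degree exceeds the out-degree by at most one. So $\mathcal G$ is light.

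Choose $J$ uniformly in $\{1,\dots,T\}$, and delete route $J$ to obtain $\mathcal G'$. If $\mathcal G$ is light, one probe meets at most $d^2m\cdot4Nm\le2(Nm)^3$ routes. The outputs on $\mathcal G$ and $\mathcal G'$ therefore differ with probability at most $0.01+2M/T=0.03$.

Consider the sequences $A=(v_0,\dots,v_{J-1})$ and $B=(v_J,\dots,v_T)$. The pair $(A,B)$ is uniform among pairs of nonempty sequences of total length $T+1$ whose first member begins with $v_0$. Let $E$ be the event that $B$ contains $v_0$. Then
$$\mathbb P(E^c)=\frac1T\sum_{s=1}^T(1-1/M)^s\le\frac MT=0.01 .$$

On $E$, write $B=B_1B_2$, where $B_2$ begins at the first occurrence of $v_0$. The map $(A,B_1B_2)\mapsto(B_2,B_1A)$ is an involution of $E$. It preserves $\mathcal G'$ and exchanges the last entries of the two sequences. So on $E$, the output on $\mathcal G'$ is as likely to be within $r/2$ of $v_{J-1}$ as of $v_T$.

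The output is within $r/2$ of both only if these two points are within distance $r$. This has probability at most $(Nm)^r/M\le0.01$. The success probability on $\mathcal G$ is thus at most $0.03+0.01+(1+0.01)/2<0.55$. ∎

#### B.2.2 From Walks to Tracks

**Lemma B.2.** *Let $p=\lceil(r+5)\log_m(Nm)\rceil$ and $n=d+6r+(r+2)p$. There is a fixed set of $d$ data coordinates such that each light $\mathcal G$ has a track in $\Sigma^n$ with these properties:*

1. *The cells within distance $\ell$ of $e_{\rm end}$ have no free coordinates, and $e_{\rm end}$ has data $v_T$.*
2. *One probe at the data of $x$ determines whether $x\in V$ and, if so, $h(x)$.*

*Proof.* **Splitting the multigraph.** At each vertex, number the outgoing edge copies $1,2,\dots$ in a fixed order. Number the incoming copies likewise, but begin with $2$ at the vertex $(v_0,0)$. Split each vertex into *nodes*, one for each number used, and attach each edge copy to the node with its number.

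Only the first node at $(v_0,0)$, the *start node*, lacks an incoming arc. Only one node, located at $(v_T,0)$, lacks an outgoing arc. The result is one path together with cycles whose lengths are multiples of $d$.

**Encoding nodes.** Greedily color $\Sigma^d$ with at most $(Nm)^{r+2}$ colors, so that distinct points within distance $r+2$ receive different colors. The *tag* of a node consists of its color, layer and number. Distinct nodes whose data are within distance $r+2$ have different tags.

There are at most $(Nm)^{r+5}\le m^p$ possible tags. Fix an injective encoding of them in $\Sigma^p$, independent of $\mathcal G$, that gives the start node $0^p$. The *word* $P_\xi$ of a node $\xi$ is its data followed by $r+2$ copies of its tag. Words have length at least $2r$, and the start node has the all-zero word.

Replace each arc $\xi\to\xi'$ by a *segment* that turns $P_\xi$ into $P_{\xi'}$, changing the differing symbols from left to right. A segment has at least $r+2$ steps. Each word on it agrees with $P_{\xi'}$ up to a cut point and with $P_\xi$ afterwards. Its data are those of $\xi$ or of $\xi'$.

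These words satisfy (T2), by the following cases.

- *Same segment.* The Hamming distance equals the number of steps between the words.
- *Consecutive segments $\xi\to\xi'\to\xi''$, with cut points $i$ and $i'$.* If $i'\le i$, the intervening steps change distinct coordinates, and the distance again equals their number. If $i'>i$, each tag copy that neither cut splits shows the tags of two different nodes among $\xi,\xi',\xi''$. These tags differ, so the distance is at least $r$.
- *Segments without a common node.* Either the data of the words differ in at least $r$ places, or both tags of one segment differ from both tags of the other. In the second case, at least $r$ unsplit copies differ.

**The track.** We use three kinds of cells:
$$
\begin{array}{lll}
\text{sweep:}&0^s\,1^{2r}*^{\,n-2r-s},&0\le s\le s^*:=n-2r,\\
\text{marker:}&0^{2r}(10)^j\,0^{\,n-4r-2j}\,1^{2r},&0\le j\le r,\\
\text{main:}&0^{2r}(10)^r\,z\,1^{2r},&z\text{ a word on a segment}.
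\end{array}
$$
The last sweep cell is the first marker cell. The last marker cell is the main cell of the start node. Join the sweep and marker cells in order, and join the main cells along the segments. Conditions (T1) and (T3), the bound on cycle lengths, and property 1 are immediate.

We have checked (T2) for two main cells. The other pairs are as follows.

- Sweep cells $s,s'$ have $\min\{|s-s'|,2r\}$ conflicts, and marker cells $j,j'$ have $|j-j'|$.
- Marker cell $j$ and the main cell of $z$ have $r-j$ conflicts plus the distance from $z$ to the start word. This suffices by (T2) for words.
- Consider sweep cell $s$ and a main cell. If $s\le2r$, the block of ones lies in the first $4r$ coordinates, where the main cell has no adjacent ones. If $s>2r$, the sweep cell fixes coordinates $2r+1,\dots,4r$ to a nondecreasing string, which disagrees with each pair $10$. Either way there are at least $r$ conflicts.
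- Consider sweep cell $s$ and marker cell $j$. If $s\le s^*-2r$, the block of ones lies where the marker cell has no adjacent ones, giving at least $r$ conflicts. Otherwise $s>4r$, and there are exactly $s^*-s+j$ conflicts, which is the graph distance.

**Labels and locality.** Give label $0$ to the main cell of every node. On a segment with $L\ge r$ steps, choose $0\le L'<r$ with $2L+L'\equiv0\pmod r$. Use increment $3$ on its first $L'$ steps and $2$ on the rest. On the sweep and marker cells, use increment $2$, ending at label $0$. This gives (T4).

The sweep and marker cells and their labels do not depend on $\mathcal G$. A main cell with data $y$ lies on a segment with an endpoint whose data are $y$. A probe at $y$ determines all such segments, including the numbers of both endpoints, and hence their labels. This gives property 2. ∎

### B.3 Proof of Theorem 3.1

For the upper bound, query every joint action and output an exact Nash equilibrium.

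For the lower bound, let $C_0=3+6r+(r+2)(r+6)$ and $C=C_0+r+4$. We may assume $m^N\ge(Nm)^C$, since otherwise the bound is zero. With $p$ as in Lemma B.2, set $d=N-3-6r-(r+2)p$, so that $N=n+3$. Since $m^p\le(Nm)^{r+6}$,
$$M=m^d\ge\frac{m^N}{(Nm)^{C_0}}\ge(Nm)^{r+4}.$$
Hence $N\ge d\ge r+4$, and the hypotheses of Lemma B.1 hold.

Suppose that an algorithm succeeds with at most $m^N/(Nm)^C\le M/(Nm)^3$ queries. Draw $\mathcal G$, and run the algorithm on the game (2.1) built from the track of Lemma B.2. By property 2, each query is simulated with one probe. If the answers are inconsistent with every light multigraph, stop and output anything. With probability at least $0.99\cdot\frac23=0.66$, the multigraph is light and the algorithm returns a $c\Delta$-stationary policy.

In that event, let $e^*$ be the cell from Proposition 2.1, and let $\hat x$ consist of a most likely action in each coordinate. Every coordinate where $\hat x$ disagrees with $e^*$ contributes at least $1/2$ to $\mathbb ED_{e^*}<4$. By property 1, the data of $\hat x$ are within distance $\ell+8\le r/2$ of $v_T$. Fixing the algorithm's random choices now contradicts Lemma B.1. ∎

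### B.4 Proofs of Proposition 3.1 and Corollary 3.2

*Proof of Proposition 3.1.* Start from any joint action. Query it and all its unilateral deviations, using at most $Nm$ queries. If some deviation, by any agent, raises $R^1$ by more than $\varepsilon/2$, move there and repeat. There are at most $2/\varepsilon+1\le3/\varepsilon$ rounds.

Since every $F^k$ lies in $[0,1]$, we have $|R^i-R^1|\le\Delta$ pointwise. At the final joint action, no agent can raise its own reward by more than $\varepsilon/2+2\Delta\le\varepsilon$. ∎

*Proof of Corollary 3.2.* The rewards (2.1) lie in an interval of length $\Delta/2$. Suppose every agent's regret under $\pi$ is at most $c^2\Delta/(4N)$. We use the standard conversion to a well-supported equilibrium (Daskalakis et al., 2009).

By Markov's inequality, each agent puts mass at most $c/(2N)$ on actions that are more than $c\Delta/2$ below its best response. Move this mass to a best response, and call the result $\pi'$. The joint distribution changes by at most $c/2$ in total variation, so each $Q_i(b)$ changes by at most $c\Delta/4$. Thus $\pi'$ is $c\Delta$-stationary.

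Proposition 2.1 applied to $\pi'$ gives a cell $e^*$ within distance $\ell$ of $e_{\rm end}$ such that
$$\mathbb E_\pi D_{e^*}\le\mathbb E_{\pi'}D_{e^*}+c/2<5 .$$
So the most likely actions under $\pi$ itself give data within $\ell+10\le r/2$ of $v_T$, without further queries. The argument of Appendix B.3 now applies unchanged. ∎
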